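# Detecting Sponsored Recommendations under Correlated Gaussian Errors: A Capacity Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnasamy, Sen, Oh and Shakkottai showed that collaborating users can expose a recommendation engine that disguises ads as recommendations, provided that an honest engine errs independently across users. We determine how far this assumption can be relaxed for Gaussian errors. The errors are i.i.d. across items, are redrawn every $b$ rounds, and have an arbitrary known correlation across users. Suppose that each user likes at least $f$ items and reports on $t$ recommendations. We prove that the largest ad-pool whose detection can be guaranteed has size about $\min\{f,te^{C}\}$. Here $C$ is the Shannon capacity, at signal-to-noise ratio $2\log(f/b)$, of a Gaussian channel whose inputs are the users. The lower bound holds for every test, and a weighted count of complaints matches it. The two bounds agree up to a factor $f^{o(1)}$ when the ad rate is a constant at most $1/2$, the numbers of users and items are polynomial in $f$, and $t$ exceeds neither the pool size nor $f/\mathrm{polylog}(f)$. In this regime, errors of fixed rank make a pool of $t\cdot\mathrm{polylog}(f)$ ads undetectable.

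## 1 Introduction

A user who receives a poor recommendation cannot tell whether the engine misjudged her or was paid to show the item. Krishnasamy, Sen, Oh and Shakkottai [1] proposed that users settle this by comparing notes. Honest mistakes should be scattered over the database, whereas ads make many users complain about the same few items. Their algorithm, BiAD, looks for such a concentration of complaints. Under suitable conditions, it detects a pool of $A$ ads within $A$ rounds.

Honest mistakes are scattered in [1] because the estimation errors are assumed independent across users. Yet engines learn by sharing data among users. When matrix factorization misestimates the feature vector of an item, it makes nearly the same mistake for everyone with similar tastes. An honest engine can then produce concentrated complaints of its own, and one more user may add almost no evidence. This leads to our question: *what is a group of users worth when the engine's errors about them are correlated?*

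### 1.1 Contributions of this paper

We answer this question for Gaussian errors that are i.i.d. across items and have any correlation matrix across users. Write that matrix as the Gram matrix of unit vectors $x_1,\dots,x_n$. Suppose that each user likes at least $f$ items and that the errors are redrawn every $b$ rounds. Let $C$ be the capacity of the channel
$$u\ \longmapsto\ \sqrt{2\log(f/b)}\;x_u+Z,\qquad Z\sim N(0,I).$$
The following summary assumes the regime described in the abstract. Theorem 1 gives the non-asymptotic statement.

**Lower bound.** There is a rating matrix on which no test using $t$ rounds can detect pools substantially larger than $\min\{f,te^C\}$. This holds even if the test knows all the ratings and no user likes any ad.

**Matching algorithm.** Substantially smaller pools, of size at least $t$, are detected on every rating matrix, provided that each user likes few of the ads. The test weights the complaints by a capacity-achieving input distribution. It needs the correlation matrix, but not the ratings or the noise level.

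**Consequences.** A group is therefore worth about $e^C$ independent users.

- A common correlation $\rho$ caps $e^C$ at $f^{1-\rho}$.
- Errors of rank $d$ cap it at $(1+2d^{-1}\log f)^{d/2}$. For fixed $d$, the $A$ rounds used in [1] cannot be reduced by more than a polylogarithmic factor.
- In both cases (fixed $\rho>0$ or fixed $d$), BiAD with its original threshold accuses an honest engine once enough users take part.

The channel arises for a simple reason. To enter the top $b$ of user $u$ against $f$ better items, an item needs an error of about $\sqrt{2\log(f/b)}$ standard deviations in the direction $x_u$. Its error vector then resembles a channel output for the input $u$. The mistake is shared by the users whom this output fails to distinguish from $u$.

### 1.2 Related Work

The testing problem, the two classes of engines, and the idea of summing the largest complaint counts come from [1]. That paper proves sufficient conditions under independent errors. We know of no earlier bound for this problem under correlated errors.

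It is known that honest retrieval can concentrate on a few items. Radovanović, Nanopoulos and Ivanović [2] study such *hubs* in nearest-neighbor search. Ohsaka and Togashi [3] relate low embedding dimension to popularity bias. In fixed dimension, the convex hull of a Gaussian sample has only polylogarithmically many vertices on average [4, 5]. These works do not consider testing.

The idea behind our lower bound comes from channel simulation. There, a sample chosen from a shared random list to imitate a channel output can be named with about $C$ nats [6, 7]. Our upper bound must also handle arbitrary ratings, engines that favor particular items within the limits of monotonicity, and the ban on repeated recommendations.

Lemma 4 uses Ehrhard's inequality [8] in the manner of Gozlan, Madiman, Roberto and Samson [9], who credit van Handel, and of Paouris and Valettas [10]. Polyanskiy and Verdú [11] obtained related variance bounds for Gaussian codes from the Poincaré inequality.

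## 2 System Model

We use the model of [1] with a different law for the estimation errors.

**Notation.** Logarithms are natural, and $x_+=\max\{x,0\}$. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. In numbered statements and their proofs, constants in $O(\cdot)$ are absolute. The number of items $m$ is assumed to exceed an absolute constant.

### 2.1 User-Item Database

The $n$ collaborating users are called *players*. Player $u$ has a true rating $R_{ui}$ for each item $i\in[m]$. The item is *effective* for $u$ if $R_{ui}\ge\eta$, and *ineffective* otherwise. Every player has at least $f$ effective items. The ratings are otherwise arbitrary.

### 2.2 Recommendation Engine

In each round the engine serves the players in turn, giving one item to each. No player is shown the same item twice.

#### 2.2.1 Objective Recommendation Engine

The rounds are grouped into *epochs* of $b$ rounds. At the start of an epoch, i.i.d. vectors $\xi_1,\dots,\xi_m\sim N(0,I_d)$ are drawn independently of the past. During the epoch, the engine's estimates are
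$$\hat R_{ui}=R_{ui}+\sigma_u z_{ui},\qquad z_{ui}=\langle x_u,\xi_i\rangle. \tag{1}$$
The numbers $\sigma_u>0$ and the unit vectors $x_u\in\mathbb R^d$ are fixed. The errors of players $u$ and $v$ on one item have correlation $\langle x_u,x_v\rangle$. Every correlation matrix can be written this way.

An *objective* engine draws each recommendation from a probability vector $W$ on the items not yet shown to the player $u$. The vector must be monotone: among these items, $\hat R_{ui}\ge\hat R_{uj}$ implies $W_i\ge W_j$. Subject to this, $W$ may depend in any way on the ratings, the current errors and the past.

#### 2.2.2 Biased Recommendation Engine

A *biased* engine has a fixed ad-pool $\mathcal A\subseteq[m]$ of size $A$. For each recommendation it tosses an independent coin that shows heads with probability $\gamma$. On heads it shows an ad that the player has not seen, chosen in any way. On tails it may follow any algorithm.

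### 2.3 Discussion of Assumptions

1. Taking $b=1$ and orthonormal $x_u$ gives the Gaussian case of the model in [1]. Larger $b$ models periodic retraining, which the simulations of [1] also use.
2. Equation (1) is an idealization of matrix factorization. Suppose that $R_{ui}=\langle p_u,v_i\rangle$, that the $p_u$ are known, and that each $v_i\in\mathbb R^d$ is estimated with an independent $N(0,\Gamma)$ error. Then (1) holds with $\sigma_ux_u=\Gamma^{1/2}p_u$.
3. The freedom of a biased engine on tails is part of the definition in [1]. Our lower bound uses it.

## 3 Anomaly Detection Algorithm and Theoretical Results

### 3.1 Anomaly Detection System

A *test* sees the recommendations of the first $t$ rounds and whether each was effective. It makes a Type I error if it declares an objective engine biased. It makes a Type II error if it fails to declare a biased engine biased. Put
$$L=\frac{\log(mn)}{\gamma},\qquad \ell=\log L.$$
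Throughout the paper we assume that $b$ divides $t$ and that
$$0<\gamma\le\tfrac12,\qquad 3f\le m,\qquad t\le A\le m-f,\qquad t\le f/L^6. \tag{2}$$
The condition $t\le A$ ensures that the ads never run out.

For $y\ge0$, define
$$C(y)=\max_\pi I(U;\,yx_U+Z).$$
The maximum is over laws $\pi$ of $U\in[n]$, and $Z\sim N(0,I_d)$ is independent of $U$. We call $y$ the *gain*. The function $C(\cdot)$ depends only on the correlation matrix. Set
$$y_0=\sqrt{2\log(f/b)},\qquad C=C(y_0),\qquad A^*=\min\{f,te^C\},\qquad \Lambda=18\sqrt{C\ell}+73\ell. \tag{3}$$

### 3.2 Algorithm

**Algorithm 1 (capacity-weighted count).**

1. Choose a law $\pi$ that attains $C(y_0)$.
2. After $t$ rounds, compute for each item $i$
$$B_i=\sum_{u}\pi_u\,\mathbf 1\{i\text{ was shown to }u\text{ and was ineffective}\}.$$
3. Let $S$ be the sum of the $A$ largest $B_i$. Declare the engine biased if $S\ge\gamma t/4$.

**Theorem 1.** *Assume (1) and (2), with any unit vectors $x_1,\dots,x_n$.*

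*(I) Detection. Suppose that $A\le e^{-\Lambda}A^*$. For every rating matrix with at least $f$ effective items per player, Algorithm 1 has*

- *Type I error $O(1/L)$ against every objective engine, and*
- *Type II error $O(1/L)$ against every biased engine whose pool contains at most $\gamma t/4$ effective ads for each player.*

*(II) Impossibility. Suppose that $A\ge e^{\Lambda}A^*$. There are a rating matrix with $f$ effective items per player and an objective engine with the following property. For every test, even one that knows this matrix and this engine, some biased engine with no effective ads makes the two error probabilities sum to at least $1-O(1/L)$.*

Section 5 contains the proofs of this theorem and of the two statements in the next section.

## 4 Discussion

We always have $C\le y_0^2/2\le\log f$. If $\gamma$ is fixed and $m,n\le f^{O(1)}$, then $\ell=O(\log\log f)$ and $e^\Lambda=f^{o(1)}$. More generally, $\Lambda=o(C)$ whenever $\ell=o(C)$. The constants in $\Lambda$ are large, so the theorem should be read asymptotically.

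### 4.1 Choice of Threshold

The threshold of BiAD in [1, Theorem 1] is computed from each player's error distribution separately. It therefore does not change when the errors become correlated. The next result shows that its Type I guarantee can then fail completely.

**Corollary 2.** *Assume (1) and (2), with $b=1$ and $\min\{n,f\}\ge e^{C+\Lambda}$. There are a rating matrix and an objective engine that BiAD, with the threshold of [1, Theorem 1], declares biased in the first round with probability $1-O(1/L)$.*

This does not contradict [1], which assumes independence.

### 4.2 Effect of Parameters on Performance

**Proposition 3.**

*(a) Suppose that all pairs of players have correlation $\rho\in[0,1]$, and let $C_1=\min\{\log n,(1-\rho)\log(f/b)\}$. Then $C_1-O(\sqrt{C_1}+1)\le C\le C_1$.*

*(b) If the correlation matrix has rank at most $d$, then $C\le\min\{\log n,\frac d2\log(1+y_0^2/d)\}$.*

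*(c) Suppose that the $x_u$ are i.i.d. uniform on the unit sphere of $\mathbb R^d$, and let $C_2=\min\{\log n,\frac{d-1}2\log(1+y_0^2/d)\}$. Then $\mathbb E\,C\ge C_2-O(\sqrt{C_2}+1)$.*

In the rest of this section, $\gamma$ is fixed and $m,n\le f^{O(1)}$.

**Number of Players.** Take $b=1$, $n=f^\nu$ and $t=f^\tau$ with $\tau<1$. Proposition 3 gives the following thresholds.

| Errors across players | Limit of $\log A^*/\log f$ |
|---|---|
| Independent | $\min\{1,\ \tau+\nu\}$ |
| Common correlation $\rho$ | $\min\{1,\ \tau+\nu,\ \tau+1-\rho\}$ |
| Uniform random directions, $d\sim\delta\log f$ | $\min\{1,\ \tau+\nu,\ \tau+\frac\delta2\log(1+\frac2\delta)\}$ |
| Any rank $o(\log f)$ | $\tau$ |

The third limit holds in probability, by (b), (c) and Markov's inequality. With independent errors, players and rounds are interchangeable. With correlated errors, the benefit of more players can stop long before $A^*$ reaches $f$.

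**Number of Rounds.** For fixed rank, $e^{C+\Lambda}=(\log f)^{O(1)}$. Within the range (2), every test then needs at least $A/(\log f)^{O(1)}$ rounds.

**Frequency of Retraining.** Take a common correlation $\rho$ and $n\ge f$. Up to factors $f^{o(1)}$, the threshold is $\min\{f,tf^{1-\rho}\}$ if the errors are redrawn every round. It falls to $t^\rho f^{1-\rho}$ if they stay fixed throughout the test.

**Accuracy of the Engine.** Hiding ads does not require ratings that are nearly tied. Take $f=\sqrt m$, $b=1$, equal $\sigma_u$, and $M=m-f$ in Proposition 7 below. The ratings in its proof then take two values, which are $\Theta(\sqrt{\log m})$ standard deviations apart. For fixed rank, a pool of size $t(\log m)^{O(1)}$ is still undetectable.

## 5 Proofs

We first fix notation and prove three lemmas. For a law $\pi$ and a gain $y$, let
$$g_u^y(\xi)=e^{y\langle x_u,\xi\rangle-y^2/2},\qquad g^y=\sum_u\pi_ug_u^y,\qquad j_u^y=\log\frac{g_u^y}{g^y}.$$
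The law $P_u^y=N(yx_u,I_d)$ has density $g_u^y$ with respect to $N(0,I_d)$. Let $D_u^y$ be the mean of $j_u^y$ under $P_u^y$. We use the standard optimality condition for capacity [12]: if $\pi$ attains $C(y)$, then
$$D_u^y\le C(y)\ \text{ for all }u,\quad\text{with equality when }\pi_u>0. \tag{4}$$
Since $\sum_u\pi_ue^{j_u^y(\xi)}=1$, for all $\xi$ and $a$ we have
$$\sum_{u:\ j_u^y(\xi)\ge a}\pi_u\le e^{-a}. \tag{5}$$
The same identity gives $j_u^y\le\log(1/\pi_u)$. By (4), the weights of Algorithm 1 therefore satisfy
$$\max_u\pi_u\le e^{-C}. \tag{6}$$
We also use the Gaussian tail bounds
$$\frac{e^{-z^2/2}}{\sqrt{2\pi}\,(1+z)}\le\bar\Phi(z)\le\tfrac12e^{-z^2/2}\qquad(z\ge0). \tag{7}$$

The first lemma bounds the fluctuations of $j_u^y$ in terms of its mean alone.

**Lemma 4.** *Let $F:\mathbb R^d\to\mathbb R$ be convex with $\mathbb Ee^{F(Z)}=1$, and put $D=-\mathbb EF(Z)\ge0$. Then $\operatorname{Var}F(Z)=O(D+1)$, and for $s\ge1$,*
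$$\mathbb P\big[\,|F(Z)+D|>5\sqrt{Ds}+10s\,\big]\le e^{-s}.$$
*In particular, $P_u^y\big[\,|j_u^y-D_u^y|>5\sqrt{D_u^ys}+10s\,\big]\le e^{-s}$.*

*Proof.* Ehrhard's inequality [8] states the following. If convex sets $K,K'$ have standard Gaussian measures at least $\Phi(x),\Phi(x')$, then $\theta K+(1-\theta)K'$ has measure at least $\Phi(\theta x+(1-\theta)x')$ for $\theta\in[0,1]$.

Let $h(x)$ be the $\Phi(x)$-quantile of $F(Z)$. Then $h$ is nondecreasing, and $F(Z)$ has the law of $h(G)$ for $G\sim N(0,1)$. Ehrhard's inequality, applied to $\{F\le h(x)\}$ and $\{F\le h(x')\}$, shows that $h$ is convex.

If $p$ is the slope of a supporting line of $h$ at $x$, then
$$1=\mathbb Ee^{h(G)}\ge e^{h(x)-px+p^2/2}.$$
Hence $h(x)\le px-p^2/2\le x^2/2$, as in [9]. Put $\mu=-h(0)\ge0$. At $x=0$ we obtain $|p|\le\sqrt{2\mu}$, so
$$-|x|\sqrt{2\mu}\le h(x)+\mu\le0\qquad(x\le0).$$
For $x>0$, let $X=x+\sqrt{2\mu}$. Convexity on $[0,X]$ gives
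$$0\le h(x)+\mu\le\frac xX\Big(\frac{X^2}2+\mu\Big)\le xX.$$
Thus $|h(x)+\mu|\le|x|\sqrt{2\mu}+x^2$ for all $x$. Taking expectations gives $|D-\mu|\le\sqrt{2\mu}+1\le\mu/2+2$, so $\mu\le2D+4$. Consequently,
$$|h(G)+D|\le(|G|+1)\sqrt{4D+8}+G^2+1.$$
This proves the variance bound. With probability at least $1-e^{-s}$ we have $|G|\le\sqrt{2s}$, and then the right side is at most $5\sqrt{Ds}+10s$.

For the last claim, take $F(z)=-j_u^y(yx_u+z)$. It is the logarithm of a sum of exponentials of affine functions, so it is convex. Moreover, $\mathbb Ee^{F(Z)}=\int(g^y/g_u^y)\,dP_u^y=1$. ∎

Depending on the ratings and the engine, recommended items may have errors far above or far below $y_0$. The next lemma shows that one choice of weights serves at all gains.

**Lemma 5.** *Let $\pi$ attain $C=C(y_0)$. For $s\ge1$ and $y\ge0$, put*
$$a_y=C-\tfrac12(y_0^2-y^2)_+-7\sqrt{Cs}-11s.$$
*Then $\sum_u\pi_uP_u^y[\,j_u^y<a_y\,]\le3e^{-s}$.*

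*Proof.* Let $U\sim\pi$, and let $J_y$ have the law of $j_U^y(yx_U+Z)$. We couple $J_{y_1}$ and $J_{y_2}$ for $y_1<y_2$. Put $\kappa=(y_2^2-y_1^2)^{1/2}$. With independent standard Gaussian vectors $Z_1,Z'$, let
$$Y_1=y_1x_U+Z_1,\qquad Y'=\kappa x_U+Z',\qquad Y_2=(y_1Y_1+\kappa Y')/y_2.$$
Given $U$, the vector $Y_2$ has law $P_U^{y_2}$. Also $g_u^{y_2}(Y_2)=g_u^{y_1}(Y_1)\,g_u^\kappa(Y')$ for every $u$. Therefore
$$J_{y_2}-J_{y_1}=\log g_U^\kappa(Y')-\log q,\qquad q=\sum_u\mathbb P[U=u\mid Y_1]\,g_u^\kappa(Y').$$

With respect to $N(0,I_d)$, the density of $Y'$ is $q$ given $Y_1$, and is $g_U^\kappa$ given $(U,Y_1)$. Hence $\mathbb E[1/q]=1$ and $\mathbb E[q/g_U^\kappa(Y')]=1$. In addition, $\log g_U^\kappa(Y')\sim N(\kappa^2/2,\kappa^2)$. Markov's inequality and (7) give
$$\mathbb P[J_{y_2}<J_{y_1}-s]\le e^{-s}, \tag{8}$$
$$\mathbb P\big[J_{y_1}<J_{y_2}-\kappa^2/2-\kappa\sqrt{2s}-s\big]\le2e^{-s}. \tag{9}$$

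By (4) and Lemma 4, $J_{y_0}\ge C-5\sqrt{Cs}-10s$ except with probability $e^{-s}$. This settles $y=y_0$, and (8) settles $y>y_0$.

For $y<y_0$, let $\kappa^2=y_0^2-y^2$. If $\kappa^2/2\le C$, then $\kappa\sqrt{2s}\le2\sqrt{Cs}$, and (9) gives the claim. Otherwise $a_y<-s$, and the claim follows from $\mathbb Ee^{-J_y}=1$. ∎

The third lemma collects what we need about objective engines. Fix a player $u$ and an epoch. Among the items not shown to $u$ before the epoch, let $r_{ui}$ be the rank of $i$ by estimated rating, with rank $1$ the highest. Ties have probability zero. Put
$$w_{ui}=\min\{1,2b/r_{ui}\},$$
and put $w_{ui}=0$ for items shown earlier. Part (a) adapts [1, Lemma 2].

**Lemma 6.** *For an objective engine, the following hold conditionally on the history before the epoch.*

*(a) Given the epoch's errors and its recommendations up to any moment, the probability that $i$ is shown to $u$ in the rest of the epoch is at most $w_{ui}$.*

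*(b) For every measurable $\mathcal B\subseteq\mathbb R^d$,*
$$\mathbb E\sum_iw_{ui}\mathbf 1\{\xi_i\in\mathcal B\}\le2bL\;\mathbb E\,\frac{\mathbf 1\{Z\in\mathcal B\}}{\bar\Phi(\langle x_u,Z\rangle)}.$$

*(c) Let $N_u(z)$ count the effective items $k$ not shown to $u$ before the epoch with $z_{uk}\ge z$. If $i$ is ineffective for $u$ and was not shown to $u$ earlier, then $r_{ui}\ge1+N_u(z_{ui})$ and $\mathbb Ew_{ui}\le4bL/f$.*

*Proof.* (a) We may assume $r_{ui}>2b$. Whenever $u$ is served in the epoch and $i$ is still available, at least $r_{ui}-b+1\ge r_{ui}/2$ available items have weight at least that of $i$. So $i$ has weight at most $2/r_{ui}$. Sum over at most $b$ rounds.

(b) We have $\mathbb E[w_{ui}\mid\xi_i]=\psi_i(z_{ui})$ for a nondecreasing function $\psi_i\ge0$. Let $\psi=\sum_i\psi_i$. Since $\sum_iw_{ui}\le2b(1+\log m)\le2bL$, monotonicity gives
$$\psi(z)\bar\Phi(z)\le\mathbb E\psi(G)\le2bL.$$
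The left side of (b) equals $\mathbb E[\psi(\langle x_u,Z\rangle)\mathbf 1\{Z\in\mathcal B\}]$, and the claim follows.

(c) Every item counted by $N_u(z_{ui})$ has a higher estimate than $i$. There are $f'\ge f-t\ge f/2$ effective items not yet shown. By exchangeability, $1+N_u(z_{ui})$ is uniform on $\{1,\dots,f'+1\}$. Thus $\mathbb Ew_{ui}\le2b(1+\log m)/(f'+1)\le4bL/f$. ∎

### Proof of Theorem 1(I)

#### Type I Error

We split the ineffective recommendations into two kinds. The irregular ones have small total weight, and the regular ones are spread over many items.

Apply Lemma 5 with $s=6\ell$, and put $\lambda=7\sqrt{Cs}+11s$. Then $\lambda+7\ell\le\Lambda$.

For $z<L$, define the *level* of $z$ as $y=\max\{0,\lfloor Lz\rfloor/L\}$. There are at most $L^2+1$ levels. If $z=\langle x_u,\xi\rangle$ has level $y$, then $z<y+1/L$, and either $y=0$ or $z\ge y$. By (7),
$$\frac1{\bar\Phi(z)}\le\frac1{\bar\Phi(y+1/L)}\le O(L)\,e^{y^2/2}\le O(L)\,g_u^y(\xi). \tag{10}$$

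In a given epoch, consider a pair $(u,i)$ such that $i$ is ineffective for $u$ and was not shown to $u$ earlier. Call the pair *regular* if $z_{ui}<L$ and its level $y$ satisfies
$$j_u^y(\xi_i)\ge a_y\qquad\text{and}\qquad r_{ui}\ge\frac{f\,\bar\Phi(y+1/L)}{2L}. \tag{11}$$
Regularity is determined as soon as the epoch's errors are drawn. A recommendation to $u$ carries weight $\pi_u$. Let $B_i'$ be the part of $B_i$ that comes from regular pairs, and let $V=\sum_i(B_i-B_i')$. By the Cauchy–Schwarz inequality,
$$S\le V+\Big(A\sum_i(B_i')^2\Big)^{1/2}. \tag{12}$$

*Step 1: irregular recommendations are rare.* Fix a player and an epoch. The probability that some $z_{ui}\ge L$ is at most $me^{-L^2/2}$.

Next consider the rank condition in (11) at level $y$, and put $p=\bar\Phi(y+1/L)$. The condition is automatic if $fp\le2L$. Otherwise $N_u(y+1/L)$ is binomial with mean at least $fp/2>L$. By the Chernoff bound, it is at least $fp/4$ except with probability $e^{-L/8}$. In that case Lemma 6(c) gives the rank condition for all pairs at this level.

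These two kinds of failure have total probability at most
$$me^{-L^2/2}+(L^2+1)e^{-L/8}=O(L^{-2}),$$
and they affect at most $b$ recommendations.

For the first condition in (11), apply Lemma 6(a), then Lemma 6(b), and then (10). The expected weight of the epoch's recommendations that violate it is at most
$$2bL\cdot O(L)\sum_{\text{levels }y}\ \sum_u\pi_uP_u^y[\,j_u^y<a_y\,]=O(bL^4e^{-s})=O(bL^{-2}),$$
by Lemma 5. Summing over the $t/b$ epochs gives $\mathbb EV=O(tL^{-2})$. Since $1/\gamma\le L$,
$$\mathbb P[V\ge\gamma t/8]=O(1/L). \tag{13}$$

*Step 2: each item has little regular exposure in one epoch.* Recall that $b/f=e^{-y_0^2/2}$. For a regular pair at level $y$, (10) and (11) give
$$w_{ui}\le\min\Big\{1,\frac{4bL}{f\,\bar\Phi(y+1/L)}\Big\}\le O(L^2)\,e^{-(y_0^2-y^2)_+/2}.$$
Fix an item $i$. By (5), the players $u$ for which $(u,i)$ is regular at level $y$ have total weight at most
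$$e^{-a_y}=e^{\lambda-C}\,e^{(y_0^2-y^2)_+/2}.$$
The dependence on $y$ cancels in the product of these bounds. Summing over levels, we obtain for every item and epoch
$$\sum_{u:\ (u,i)\text{ regular}}\pi_uw_{ui}\le\beta,\qquad\beta=O(L^4)\,e^{\lambda-C}. \tag{14}$$

*Step 3: the second moment.* Expand $\sum_i(B_i')^2$ as a sum over ordered pairs of regular recommendations of the same item. By (6), the diagonal terms contribute at most $t\sum_u\pi_u^2\le te^{-C}$.

Condition on the history up to and including one recommendation, of an item $i$. By Lemma 6(a) and (14), later regular recommendations of $i$ in the same epoch have expected weight at most $\beta$. By Lemma 6(a) and (c), those in later epochs have expected weight at most $(t/b)\cdot4bL/f$. All recommendations together have weight $t$. Therefore
$$\mathbb E\sum_i(B_i')^2\le te^{-C}+2t\Big(\beta+\frac{4tL}f\Big)=O(L^4e^\lambda)\,\frac{t^2}{A^*}.$$
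Markov's inequality now gives
$$\mathbb P\Big[A\sum_i(B_i')^2\ge\frac{\gamma^2t^2}{64}\Big]=O\Big(L^6e^\lambda\frac A{A^*}\Big)=O(1/L).$$
Together with (12) and (13), this shows that $\mathbb P[S\ge\gamma t/4]=O(1/L)$.

#### Type II Error

Let $H_u$ be the number of heads tossed for player $u$. The sum $\sum_u\pi_uH_u$ has mean $\gamma t$. By (6), its variance is at most $\gamma te^{-C}$. By Chebyshev's inequality, it is below $\gamma t/2$ with probability at most $4/(\gamma te^C)$. This is $O(1/L)$, because $te^C\ge A^*\ge e^\Lambda$.

The ads shown to a player are distinct, and at most $\gamma t/4$ of them are effective. Outside the event above,
$$S\ge\sum_{i\in\mathcal A}B_i\ge\sum_u\pi_uH_u-\frac{\gamma t}4\ge\frac{\gamma t}4.\qquad∎$$

### Proof of Theorem 1(II)

We prove a slightly more general statement. Part (II) follows by taking $M=2f$, for which $C_M=C$.

**Proposition 7.** *Assume (1) and (2). Let $M$ be an integer with $2f\le M\le m-f$, and put $C_M=C\big(\sqrt{2\log(M/(2b))}\big)$. The conclusion of Theorem 1(II) holds whenever*
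$$A\ge\min\Big\{M,\ t\exp\big(C_M+8\sqrt{C_M\ell}+27\ell\big)\Big\}.$$

*Proof.* We construct an objective engine that gives probability at least $\gamma$, at every step, to one small random set of ineffective items. A biased engine with that set as its pool can then copy it.

*Step 1: the ratings and the objective engine.* Let $K=bL^5$, so that $K\le f/L$ and $\gamma K\ge bL^4$. Define $y'$ and $y$ by
$$f\,\bar\Phi(y')=(1-\gamma)K,\qquad M\,\bar\Phi(y)=(1+10/L)\,\gamma K.$$
Since $M\ge2f$ and $\gamma\le1/2$, we have $0<y'<y$. Since $\bar\Phi(y)\ge2b/M$, (7) gives $y^2\le2\log(M/(2b))$. Lowering the gain amounts to adding noise, so $C(y)\le C_M$. As $y\le\sqrt L$, (7) also gives
$$e^{-y^2/2}\le L\,\bar\Phi(y). \tag{15}$$

Fix disjoint sets of items $\mathcal E$ and $\mathcal M$, of sizes $f$ and $M$. Set
$$R_{ui}=\begin{cases}\eta,&i\in\mathcal E,\\ \eta-\sigma_u(y-y'),&i\in\mathcal M,\\ \eta-\sigma_uL,&\text{otherwise.}\end{cases}$$
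An item is a *candidate* for $u$ if it has not been shown to $u$ and $\hat R_{ui}\ge\eta+\sigma_uy'$. The inequality means $z_{ui}\ge y'$ on $\mathcal E$, and $z_{ui}\ge y$ on $\mathcal M$. The engine recommends a uniformly random candidate. If there is none, it recommends a uniformly random item not yet shown. This engine is objective.

*Step 2: a small set contains almost all ineffective candidates.* Let $\pi$ attain $C(y)$, and put $\lambda'=5\sqrt{2C_M\ell}+20\ell$. Call $i\in\mathcal M$ a *hub* of an epoch if
$$g^y(\xi_i)\ge\exp(y^2/2-C_M-\lambda').$$
We have $\mathbb Eg^y(\xi_i)=1$. By Markov's inequality and (15), the expected number of hubs in an epoch is at most
$$Me^{-y^2/2}e^{C_M+\lambda'}\le bL^6e^{C_M+\lambda'}. \tag{16}$$
Let $\mathcal H$ be the set of items that are hubs in at least one epoch. Always $|\mathcal H|\le M$. With probability at least $1-1/L$, also $|\mathcal H|\le tL^7e^{C_M+\lambda'}$. On that event, $|\mathcal H|\le A$.

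Suppose that $i\in\mathcal M$ has $z_{ui}\ge y$ and is not a hub. Then $g_u^y(\xi_i)\ge e^{y^2/2}$, and hence $j_u^y(\xi_i)>C_M+\lambda'$. Change measure to $P_u^y$, and apply (4), Lemma 4 with $s=2\ell$, and (15):
$$\mathbb P[z_{ui}\ge y,\ i\text{ is not a hub}]\le e^{-y^2/2}\,P_u^y[\,j_u^y>C_M+\lambda'\,]\le\frac{\bar\Phi(y)}L. \tag{17}$$
Because $\pi$ attains capacity, this holds for every player, including those with $\pi_u=0$.

*Step 3: every recommendation is a hub with probability at least $\gamma$.* Fix a player and an epoch, and condition on the earlier history. At the start of the epoch, let $X$ count the candidates that are hubs of this epoch. Let $X'$ count the other candidates in $\mathcal E\cup\mathcal M$. Each is a sum of independent Bernoulli variables. By (17),
$$\mathbb EX\ge(M-t)(1-1/L)\bar\Phi(y)\ge(1+7/L)\gamma K,$$
$$\mathbb EX'\le(1-\gamma)K+M\bar\Phi(y)/L\le(1+2/L)(1-\gamma)K.$$
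Apply Chernoff bounds with relative deviation $1/L$. Except with probability $2e^{-\gamma K/(3L^2)}\le2e^{-L^2/3}$,
$$X\ge(1+5/L)\gamma K,\qquad X'\le(1+4/L)(1-\gamma)K.$$
A candidate outside $\mathcal E\cup\mathcal M$ exists with probability at most $me^{-L^2/2}$. Since $nmt\le e^L$, a union bound over players and epochs shows that all these failures together have probability $O(1/L)$.

During an epoch a player gains no candidates and loses at most $b\le\gamma K/L$. So at least $(1+4/L)\gamma K$ hubs remain among the candidates, against at most $(1+4/L)(1-\gamma)K$ other items.

Let $W$ denote the engine's probability vector at a given step. We have shown that, with probability $1-O(1/L)$,
$$|\mathcal H|\le A\quad\text{and}\quad W(\mathcal H)\ge\gamma\ \text{ at all }nt\text{ steps}. \tag{18}$$

*Step 4: the biased engines.* Fix a value $\omega$ of the error vectors of all epochs. It determines $\mathcal H$. Choose a set $\mathcal A_\omega\subseteq[m]\setminus\mathcal E$ of size $A$ by a fixed rule, so that it contains $\mathcal H$ whenever $|\mathcal H|\le A$. No item of $\mathcal A_\omega$ is effective for any player.

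Define a biased engine with pool $\mathcal A_\omega$ as follows. At each step it computes the vector $W$ that the objective engine would use, given $\omega$ and the recommendations so far. If $W(\mathcal A_\omega)\ge\gamma$, it draws from
$$W(\,\cdot\mid\mathcal A_\omega)\ \text{ on heads},\qquad\frac{W-\gamma\,W(\,\cdot\mid\mathcal A_\omega)}{1-\gamma}\ \text{ on tails}.$$
Both are probability vectors on items not yet shown, and their mixture is exactly $W$. If $W(\mathcal A_\omega)<\gamma$, it shows any unseen ad on heads and draws from $W$ on tails. An unseen ad exists because $t\le A$. For each $\omega$, this is a biased engine as defined in Section 2.2.2.

Now draw $\omega$ from its Gaussian law and run both engines with it. They can be coupled to make identical recommendations on the event (18). The feedback is then identical too. For any test, the Type I error plus the average over $\omega$ of the Type II error is therefore at least $1-O(1/L)$. Some $\omega$ attains at least this average. ∎

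### Proof of Corollary 2

In the first round, BiAD declares bias if some item receives at least $T(1)$ complaints. The three-case estimate in the Type II proof of [1] gives $T(1)=O(\log m+p(1))$, where
$$p(1)=\max_i\sum_u\mathbb E\big[\mathbf 1\{R_{ui}<\eta\}/r_{ui}\big].$$
The argument of Lemma 6(c) gives $p(1)\le nL/f$. Hence $T(1)=O(L\max\{1,n/f\})$.

Use the objective engine of Proposition 7 with $M=2f$. By (16), with probability at least $1-1/L$ the number of hubs in the first epoch is at most
$$L^7e^{C+\lambda'}\le L^{-3}e^{C+\Lambda}\le L^{-3}\min\{n,f\}.$$
By Step 3 of that proof, with probability $1-O(1/L)$ the errors are such that each player independently receives one of these hubs with probability at least $\gamma$. Since $n\ge e^\Lambda$, at least $\gamma n/2$ players do so, except with probability $O(1/L)$. Some hub then receives at least
$$\frac{\gamma nL^3}{2\min\{n,f\}}\ge\frac{L^2}2\max\{1,n/f\}>T(1)$$
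complaints. ∎

### Proof of Proposition 3

The bound $C\le\log n$ is immediate. The other bound in (b) is the capacity of $d$ parallel Gaussian channels with unit noise and total power $y_0^2$ [13].

For (a), take $x_u=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_u$ with orthonormal $e_0,\dots,e_n$. Discard the coordinate $e_0$, which carries no information. Each remaining output law has divergence $I=(1-\rho)y_0^2/2$ from $N(0,I_n)$, so $C\le I$.

The lower bounds in (a) and (c) follow from one random-coding calculation. Use uniform $\pi$ and condition on $U=1$. Let $h_v$ be the likelihood ratio of the output under input $v$, relative to a reference law. In (a) the reference law is $N(0,I_n)$. In (c) it is the output law for an input uniform on the sphere, and we also average over the $x_v$. In both cases $\mathbb E[h_v\mid h_1]=1$ for $v\ne1$. With $J=\log h_1$, Jensen's inequality gives
$$\mathbb E\,C\ge-\mathbb E\log\Big(\frac1n\sum_v\frac{h_v}{h_1}\Big)\ge-\mathbb E\log\Big(\frac1n+e^{-J}\Big)\ge\mathbb E\min\{\log n,J\}-\log2.$$

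Write $I=\mathbb EJ$. Lemma 4 gives $\operatorname{Var}J=O(I+1)$. In (c) we apply it given $x_1$, on which the law of $J$ does not depend. Let $0\le c\le\min\{\log n,I\}$.

- If $I\le2c+1$, then $\mathbb E(c-J)_+\le\mathbb E|J-I|=O(\sqrt c+1)$.
- Otherwise, $\mathbb E(c-J)_+\le\mathbb E(I/2-J)_+\le\operatorname{Var}J/(2I)=O(1)$.

Thus $\mathbb E\,C\ge c-O(\sqrt c+1)$. This proves (a).

For (c), it remains to show that $I\ge\frac{d-1}2\log(1+y_0^2/d)$. Let $X\sim N(0,(y_0^2/d)I_d)$ and $Y=X+Z$. Then
$$\tfrac d2\log(1+y_0^2/d)=I(X;Y)=I(\|X\|;Y)+I\big(X;Y\,\big|\,\|X\|\big).$$
The mutual information of a Gaussian channel with a fixed input law is concave in the signal-to-noise ratio [14]. Since $\mathbb E\|X\|^2=y_0^2$, the last term is at most $I$.

The direction of $X$ is independent of its norm. Revealing the direction gives
$$I(\|X\|;Y)\le I(\|X\|;\|X\|+G)\le\tfrac12\log(1+\operatorname{Var}\|X\|),$$
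where $G\sim N(0,1)$ is independent of $X$. The Gaussian Poincaré inequality gives $\operatorname{Var}\|X\|\le y_0^2/d$, which completes the proof. ∎

## 6 Conclusion

Under the Gaussian model (1) and the conditions (2), the largest ad-pool that can always be detected is $\min\{f,te^C\}$, up to the factor $e^{\pm\Lambda}$. The counting idea of [1] remains optimal in this sense for every correlation matrix, once the players are suitably weighted and the threshold is changed. What correlation limits is the benefit of recruiting more players.

Our bounds do not determine the exponent when $\gamma$ is polynomially small. We also leave open non-Gaussian errors, errors that drift gradually in time, unknown correlation matrices, and tests that run for more than $A$ rounds.
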